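\documentclass{article}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The suboptimality ratio of aligned projective measurements\\ for large families of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
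\maketitle

\begin{abstract}
A rank-one projective measurement (PM) can move a quantum state towards a target state.
Suppose both states are supported in an $r$-dimensional subspace of an $n$-dimensional space.
Senen-Cerda showed that allowing only PMs aligned with the subspace reduces the best overlap by a factor $O(\log^4 r)$.
In that result the aligned PM is tuned to the two states.
We study how far it extends when the measurement must serve many pairs of states.
If one aligned PM has to match a given unrestricted PM on $N$ pairs, the worst-case loss is $\Theta(\log N)$, provided that $r$ is large, $r^3\le N\le \e^r$ and $n\ge 401r$.
A logarithmic loss is thus unavoidable already for polynomially many pairs.
If a list of $m\ge3$ aligned PMs has to match it on all pairs, the worst-case loss is $\Theta(1+r/m^2)$, provided that $n\ge401mr$.
Both upper bounds hold for every $n\ge r$.
The lower bounds come from a random frame whose vectors cannot be sparsely approximated, on the whole, in any union of $m$ orthonormal bases.
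\end{abstract}

\section{Introduction}

A measurement disturbs the state on which it acts, and the disturbance can be used to steer a quantum system \cite{Pechen}.
An instrument that acts only on the levels occupied by the system is simpler than one that also couples to auxiliary levels.
Senen-Cerda \cite{SC} proved that the simpler instrument loses little if it can be tuned to the initial and target states.
An instrument may, however, have only a few settings, fixed before the states are known.
This paper quantifies the loss in that situation.

Let $\cP=(P_1,\dots,P_n)$ be a rank-one projective measurement (PM) on a complex Hilbert space $\cH$ of dimension $n$.
Measuring a state $\rho$ leaves the system in a random state $X$ with mean $\cP[\rho]=\sum_iP_i\rho P_i$.
The Procrustes problem of \cite{SC} is to bring $X$ close to a target $\tau$.
Since
\[
\E\|\tau-X\|_{\mathrm F}^2=1+\Tr[\tau^2]-2\,\Tr\bigl[\tau\cP[\rho]\bigr],
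\]
this amounts to maximizing the overlap $\Tr[\tau\cP[\rho]]$.
Let $\rho$ and $\tau$ be supported in a subspace $\cS$ of dimension $r$, and call a PM \emph{aligned} if $r$ of its projectors form a PM of $\cS$.
The suboptimality ratio $K_{n,r}$ is the largest quotient of the best overlap by the best aligned overlap.
The main theorem of \cite{SC} is the bound $K_{n,r}\le C\log(r)^4$.

We consider the ratio $K_{n,r}(N,m)$ for $N$ pairs of states and $m$ settings.
It is the best constant $K$ such that, for every $\cP$ and every family $\cF$ of at most $N$ pairs of states on $\cS$, some aligned PMs $\cQ_1,\dots,\cQ_m$ satisfy
\begin{equation}\label{eq:def}
\Tr\bigl[\tau\cP[\rho]\bigr]\le K\max_{s\le m}\Tr\bigl[\tau\cQ_s[\rho]\bigr]
\qquad\text{for all }(\rho,\tau)\in\cF .
\end{equation}
Thus $K_{n,r}=K_{n,r}(1,1)$, while $N=\infty$ asks for a list that does not depend on the states.

Our main contribution is a pair of lower bounds with matching upper bounds:
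\begin{align}
K_{n,r}(N,1)&=\Theta(\log N) &&\text{if $r$ is large, } r^3\le N\le\e^r,\ n\ge401r,\label{eq:main1}\\
K_{n,r}(\infty,m)&=\Theta\bigl(1+r/m^2\bigr) &&\text{if } r\ge2,\ m\ge3,\ n\ge401mr.\label{eq:main2}
\end{align}
By \eqref{eq:main1}, the theorem of \cite{SC} extends from one pair to polynomially many pairs with $\log(r)$ in place of $\log(r)^4$, and in the extended statement the logarithm cannot be removed.
By \eqref{eq:main2}, a polylogarithmic guarantee that holds for all states and all ambient dimensions needs $\sqrt r$ settings up to logarithmic factors, and $O(\sqrt r)$ settings already give a constant ratio.

Both lower bounds come from one example.
We show that $400mr$ random vectors of $\cS$ have the following property: for any $m$ orthonormal bases, most of the vectors have constant overlap with a vector that is spread out in all $m$ bases.
The bases may depend on the random vectors, and a union bound over a fine net of bases would cost a logarithm.
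We avoid this cost by counting sign patterns of quadratic polynomials.
A Gaussian change of measure then reduces the family of test states to $N$ pairs.

For the upper bound in \eqref{eq:main1} we construct a random aligned PM that loses a factor $O(d)$ on a given pair, except with probability exponentially small in $d$.
For the upper bound in \eqref{eq:main2} we sparsify the tensor squares of the frame vectors of $\cP$.

\subsection{Related Literature}

Maximizing an overlap by nonselective measurements was studied in \cite{Pechen}, and the reduction to a subspace for pure states in \cite{WGTS}.
The closest work is \cite{SC}.
From it we take the ratio $K_{n,r}$, the description by Parseval frames, and the idea of merging frame vectors with Gaussian coefficients.
Its interpolation step selects a PM that depends on $\rho$ and $\tau$, and so it does not control a family of pairs.
We know of no earlier nontrivial lower bound for \eqref{eq:def}.

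Kotowski and Oszmaniec \cite{KO} showed that any measurement, once depolarized to a constant visibility, can be simulated by randomized PMs and classical postprocessing.
They partition a frame with the theorem of Marcus, Spielman and Srivastava \cite{MSS}, and realize the pieces without an ancilla.
Lemmas~\ref{lem:dilation}(a) and~\ref{lem:short} adapt that strategy to our objective, which is quadratic in the projectors.
These two lemmas alone give the boundedness of $K_{n,r}$ conjectured in \cite{SC}.
That consequence is not our subject, and we do not optimize its constant.
Sparsification of measurements, for the purpose of distinguishing states, appears in \cite{AL}.
We use the stable-rank version \cite{CNW} of the sparsification theorem of \cite{BSS}.

The lower bounds use Maurey's empirical method \cite{Pisier} and Warren's bound on sign patterns \cite{Warren}.
Counting sign matrices by real algebraic geometry goes back to \cite{AFR}.
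Our operator norm estimate follows the idea of Bandeira and van Handel \cite{BvH} of comparing moments with those of a small matrix with i.i.d.\ entries.
The bounds for correlated entries in \cite{BB,BBvH} carry a larger dimensional factor than we can afford, so we include a proof.

\section{Preliminaries}

We identify $\cS$ with $\C^r$.
As in \cite{SC}, $D(\cS)$ is the set of density matrices on $\cS$, and $P(\cH)$ and $P(\cS)$ are the sets of rank-one PMs of $\cH$ and $\cS$.
The Euclidean norm is $|\cdot|$, the $\ell_p$ norm is $\|\cdot\|_p$, and $[a]=\{1,\dots,a\}$.
The letters $c,C$ denote positive universal constants that may change between occurrences; numbered constants are fixed.
A standard complex Gaussian variable has density $\pi^{-1}\e^{-|z|^2}$.

\subsection{Measurements as frames}

For a matrix $V$ with columns $v_i\in\cS$, for $\rho,\tau\in D(\cS)$ and for $\psi,\phi\in\cS$, put
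\[
F_V(\rho,\tau)=\sum_i\ip{v_i}{\rho v_i}\ip{v_i}{\tau v_i},
\qquad
F_V(\psi,\phi)=\sum_i|\ip{v_i}{\psi}|^2\,|\ip{v_i}{\phi}|^2 .
\]
The two expressions agree on pure states, which we identify with unit vectors.
An inequality written without arguments, such as $F_V\le F_W$, is meant for all pairs of states.

Projecting the basis of $\cP\in P(\cH)$ onto $\cS$ gives the columns of an $r\times n$ matrix $V$ with
\begin{equation}\label{eq:frame}
VV^\dagger=\id,\qquad \sum_i|v_i|^2=r,\qquad \Tr\bigl[\tau\cP[\rho]\bigr]=F_V(\rho,\tau)\le1 .
\end{equation}
Conversely, every $r\times n$ matrix with $VV^\dagger=\id$ arises in this way, because its rows can be completed to a unitary matrix.
Aligned PMs correspond to unitary $r\times r$ matrices.

\begin{definition}
$K_{n,r}(N,m)$ is the infimum of the numbers $K$ such that, for every $\cP\in P(\cH)$ and every $\cF\subseteq D(\cS)^2$ with at most $N$ elements, \eqref{eq:def} holds for some $\cQ_1,\dots,\cQ_m\in P(\cS)$.
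For $N=\infty$ we take $\cF=D(\cS)^2$.
\end{definition}

The ratio is nondecreasing in $N$, nonincreasing in $m$, and at least $K_{n,r}\ge1$.

\subsection{Standard estimates}

\begin{itemize}
\item[(E1)] If the entries of an $a\times b$ matrix $G$ are independent uniform signs or standard complex Gaussians, then $(\E\op{G}^{2p})^{1/2p}\le C\sqrt{a+b+p}$ for $p\ge1$. This follows by integrating the tail bound in \cite[Theorem 4.4.5]{Vershynin}.
\item[(E2)] For $\varepsilon\le1$, any subset of the unit ball of a normed space of real dimension $a$ contains an $\varepsilon$-net with at most $(3/\varepsilon)^a$ points.
\item[(E3)] For $0<b\le a$, at most $(\e a/b)^b$ subsets of $[a]$ have size at most $b$.
\item[(E4)] For $j<h$, any $j$ coordinates of a uniform unit vector of $\C^h$ have a joint density bounded by $(h/\pi)^j(1-|x|^2)^{h-1-j}$ on the unit ball of $\C^j$.
\end{itemize}

\section{Suboptimality ratio for families of states}

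The first theorem concerns one aligned measurement and finitely many pairs.

\begin{theorem}\label{thm:pairs}
There are universal constants $c,C,r_0>0$ such that the following holds for $r\ge r_0$ and integers $r^3\le N\le\e^r$.
\begin{itemize}
\item[(a)] If $n\ge401r$, there are $\cP\in P(\cH)$ and a nonempty family $\cF$ of at most $N$ pairs of pure states on $\cS$ with
\[
\min_{(\rho,\tau)\in\cF}\Tr\bigl[\tau\cP[\rho]\bigr]\ge\frac{c\log N}{r},
\qquad
\max_{\cQ\in P(\cS)}\ \min_{(\rho,\tau)\in\cF}\Tr\bigl[\tau\cQ[\rho]\bigr]\le\frac Cr .
\]
\item[(b)] For every $n\ge r$, we have $K_{n,r}(N,1)\le C\log N$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:pairs} implies \eqref{eq:main1}.
Part (a) also separates the optimal values of the two worst-case Procrustes problems.
For $N=r^3$ both of its bounds are small, and they differ by a factor of order $\log r$.
For $N=\lfloor\e^r\rfloor$, nine ancilla qubits raise the guaranteed overlap from $O(1/r)$ to a constant.

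The second theorem concerns lists of aligned measurements and all pairs.

\begin{theorem}\label{thm:lists}
There are universal constants $c,C,r_0>0$ such that the following holds.
\begin{itemize}
\item[(a)] Let $r\ge r_0$, $1\le m\le r$ and $n\ge401mr$. There is $\cP\in P(\cH)$ such that, for any $\cQ_1,\dots,\cQ_m\in P(\cS)$, some pure state $\rho$ on $\cS$ satisfies
\[
\Tr\bigl[\rho\cP[\rho]\bigr]\ge\frac{c}{m^2},\qquad \max_{s\le m}\Tr\bigl[\rho\cQ_s[\rho]\bigr]\le\frac Cr .
\]
\item[(b)] Let $n\ge r\ge2$ and $m\ge3$. For every $\cP\in P(\cH)$ there are $\cQ_1,\dots,\cQ_m\in P(\cS)$ and probabilities $p_1,\dots,p_m$ such that
\[
\Tr\bigl[\tau\cP[\rho]\bigr]\le C\Bigl(1+\frac{r}{m^2}\Bigr)\sum_{s=1}^mp_s\Tr\bigl[\tau\cQ_s[\rho]\bigr]
\qquad\text{for all }\rho,\tau\in D(\cS).
\]
If $n\le mr/84$, the term $r/m^2$ can be omitted.
\end{itemize}
\end{theorem}

This implies \eqref{eq:main2}; when $r<r_0$ or $m>r$, the lower bound $1$ is enough.
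The lower bound allows the setting to be chosen after the states are revealed, while the upper bound is achieved by choosing it at random.
Knowing the states therefore does not change the order of the worst-case ratio.

The ambient dimension, which does not enter the bound of \cite{SC}, now matters.
The ratio is bounded for $n\le mr/84$, and has its full order $1+r/m^2$ for $n\ge401mr$.
Solving for $m$ in Theorem~\ref{thm:lists} gives the number of settings that replace an unrestricted measurement.

\begin{corollary}
There is a universal $K_0$ such that, for each fixed $K\ge K_0$ and all $n\ge r\ge2$, the least $m$ with $K_{n,r}(\infty,m)\le K$ is $\Theta(\min\{n/r,\sqrt r\})$.
The implied constants depend only on $K$.
\end{corollary}

\section{Proof of Theorems~\ref{thm:pairs} and~\ref{thm:lists}}

The proof has six steps, carried out in Sections~\ref{sec:hard}--\ref{sec:combine}.
The first two give the lower bounds.
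\begin{itemize}
\item[(i)] \emph{A hard frame exists.} Random sign vectors correlate with vectors that are flat in any $m$ given bases.
\item[(ii)] \emph{Choice of the states.} The flat vectors prove Theorem~\ref{thm:lists}(a). Shifting a Gaussian vector along them proves Theorem~\ref{thm:pairs}(a).
\item[(iii)] \emph{Dilation.} A contraction with few columns is turned into aligned PMs, independently of the states.
\item[(iv)] \emph{Randomization.} The frame is compressed into a Gaussian matrix of bounded norm, in which each frame vector contributes to $d$ columns.
\item[(v)] \emph{Partition and sparsification.} The frame is reduced to $O(mr)$ vectors with additive error $O(1/m^2)$. Three further bases absorb this error.
\item[(vi)] \emph{Combining the steps.} The two upper bounds follow from (iv) and (v).
\end{itemize}

\subsection{A hard frame}\label{sec:hard}

\begin{proposition}\label{prop:hard}
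There are $c_1,C_1>0$ such that the following holds for all large $r$, all $1\le m\le r$, and $M=400mr$.
There are unit vectors $f_1,\dots,f_M\in\cS$ with $\sum_if_if_i^\dagger\le C_1m\id$ such that, for any unitaries $U_1,\dots,U_m$, at least $M/2$ indices $i$ admit a vector $y$ with
\begin{equation}\label{eq:flat}
|y|\le1,\qquad |\ip{f_i}{y}|\ge c_1,\qquad \|U_s^\dagger y\|_4^4\le\frac1r\quad\text{for all }s\in[m].
\end{equation}
\end{proposition}

We prepare the proof with two lemmas.
For $J\subseteq[m]\times[r]$, let $\mathrm{span}(J)$ be the span of the $j$th columns of the matrices $U_s$ over $(s,j)\in J$.
In the first lemma, the sets $J$ come from a small collection that does not depend on the unitaries.

\begin{lemma}\label{lem:sparse}
There is $C_2$ such that, for all large $r$ and $m\le r$, there is a collection $\mathcal J$ of at most $\e^{r/100}$ subsets of $[m]\times[r]$, each of size at most $r/100$, with the following property.
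For any unitaries $U_s$ and vectors $x_s$ with $\sum_s\|x_s\|_{4/3}\le r^{1/4}$, the vector $\sum_sU_sx_s$ is within distance $C_2$ of $\mathrm{span}(J)$ for some $J\in\mathcal J$.
\end{lemma}

\begin{proof}
Fix an integer $l_0\ge1$ with $\sum_{l\ge l_0}2^{-l}(1+3l)\le1/200$, and let $l$ range over the integers with $l_0\le l\le\log_{16}r$.
An \emph{$l$-block} is a set $\{s\}\times I$ with $|I|\le r16^{-l}$.
Let $\mathcal J$ consist of the unions obtained by taking $8^l$ $l$-blocks, not necessarily distinct, for each $l$.
Each union has at most $r\sum_l2^{-l}\le r/100$ elements.
By (E3), for large $r$,
\[
\log|\mathcal J|\le\sum_l8^l\bigl(\log m+r16^{-l}(1+3l)\bigr)\le2r^{3/4}\log r+\frac r{200}\le\frac r{100}.
\]

Write $\sum_sU_sx_s=\sum_s\lambda_sU_sa_s$, where $\lambda$ is a probability vector and $\sum_j|(a_s)_j|^{4/3}\le r^{1/3}$ for each $s$.
The entries of $a_s$ of modulus at most $8^l/\sqrt r$ have squared Euclidean norm at most $(8^l/\sqrt r)^{2/3}r^{1/3}=4^l$.
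Hence discarding all entries of modulus at most $8^{l_0}/\sqrt r$ changes the sum by at most $2^{l_0}$.

Let $a_{s,l}$ retain the entries of $a_s$ with modulus in $(8^l/\sqrt r,8^{l+1}/\sqrt r]$.
Then $|a_{s,l}|^2\le4^{l+1}$.
Each retained entry contributes more than $16^lr^{-2/3}$ to $\sum_j|(a_s)_j|^{4/3}$, so there are at most $r16^{-l}$ of them, and none if $l>\log_{16}r$.

We now apply Maurey's argument to each level.
Draw $8^l$ independent indices $s$ with law $\lambda$, and average the vectors $U_sa_{s,l}$.
The expected squared distance from this average to $\sum_s\lambda_sU_sa_{s,l}$ is at most $4^{l+1}/8^l$, so some outcome has distance at most $2^{1-l/2}$.
The sum of these outcomes over $l$ lies in $\mathrm{span}(J)$ for some $J\in\mathcal J$.
The total error is at most $2^{l_0}+\sum_{l\ge0}2^{1-l/2}\le2^{l_0}+7$.
\end{proof}

\begin{lemma}[Warren \cite{Warren}]\label{lem:warren}
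Let $q\ge\ell$. Given $q$ real polynomials of degree at most $2$ in $\ell$ variables, their vector of signs takes at most $(8\e q/\ell)^\ell$ values at the points where none of them vanishes.
\end{lemma}

\begin{proof}[Proof (of Proposition~\ref{prop:hard})]
Let $E$ be an $r\times M$ matrix of independent uniform signs, and let $f_i$ be its $i$th column divided by $\sqrt r$.
By (E1) and Markov's inequality, $\sum_if_if_i^\dagger\le C_1m\id$ with probability at least $1/2$.

Given unitaries $U_1,\dots,U_m$, call $i$ \emph{covered} if $|f_i-z_i|\le1/10$ for some $J_i\in\mathcal J$ and $z_i\in\mathrm{span}(J_i)$.
We show that, with probability greater than $1/2$, no choice of unitaries covers $M/2$ indices.

Fix $I\subset[M]$ of size $M/2$ and sets $(J_i)_{i\in I}$ from $\mathcal J$.
Put $q=Mr/2=200mr^2$, and consider the $q$ expressions
\begin{equation}\label{eq:polys}
\mathrm{Re}\,(z_i)_a+t,\qquad i\in I,\ a\in[r].
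\end{equation}
They are polynomials of degree at most $2$ in the real variable $t$, the real and imaginary parts of the entries of the $U_s$, and those of the coefficients of the $z_i$.
The number of variables is at most
\[
1+2mr^2+2\cdot\frac r{100}\cdot\frac M2=1+\frac{3q}{100}\le\frac q{25}.
\]
After adding dummy variables, Lemma~\ref{lem:warren} bounds the number of their sign vectors by $(200\e)^{q/25}$.

Suppose all indices in $I$ are covered using these sets $J_i$.
A coordinate with $E_{ai}\,\mathrm{Re}\,(z_i)_a\le0$ contributes at least $1/r$ to $|f_i-z_i|^2$, so each $i$ has at most $r/100$ such coordinates.
For small $t>0$ none of the expressions \eqref{eq:polys} vanishes, and their signs agree with $E$ at all other coordinates.
The columns of $E$ indexed by $I$ thus differ from one of the counted sign vectors in at most $q/100$ entries.
There are at most $2^M$ choices of $I$ and $\e^{q/100}$ choices of $(J_i)$.
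By (E3), the probability that some unitaries cover $M/2$ indices is at most
\[
2^M\e^{q/100}(200\e)^{q/25}(100\e)^{q/100}\,2^{-q}\le2^M\e^{-q/3}=(2\e^{-r/6})^M<\frac12 .
\]
Fix a matrix $E$ that satisfies the norm bound and avoids this event.

It remains to find $y$ when $i$ is not covered.
Put $c_1=1/(10(1+C_2))$ and consider the compact convex set
\[
\mathcal B=\Bigl\{x_0+\sum_{s=1}^mU_sx_s:\ |x_0|\le1,\ \sum_{s=1}^m\|x_s\|_{4/3}\le r^{1/4}\Bigr\}.
\]
If $f_i\in c_1\mathcal B$, then $i$ is covered by Lemma~\ref{lem:sparse}.
Otherwise, separation and the duality of $\ell_{4/3}$ and $\ell_4$ give $y\ne0$ with
\[
\mathrm{Re}\ip{f_i}{y}>c_1\max_{z\in\mathcal B}\mathrm{Re}\ip zy
=c_1\Bigl(|y|+r^{1/4}\max_s\|U_s^\dagger y\|_4\Bigr).
\]
Scaling $y$ so that the last bracket equals $1$ yields \eqref{eq:flat}.
\end{proof}

For $n\ge401mr$ we now define the \emph{hard measurement} by its frame $V$.
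The first $M$ columns are $v_i=f_i/\sqrt{C_1m}$.
The next $r$ columns are those of $(\id-\sum_{i\le M}v_iv_i^\dagger)^{1/2}$, and the others are zero.
Then $VV^\dagger=\id$, and
\begin{equation}\label{eq:hardvalue}
F_V(\psi,\phi)\ge(C_1m)^{-2}|\ip{f_i}{\psi}|^2|\ip{f_i}{\phi}|^2\qquad\text{for every }i\in[M].
\end{equation}

\subsection{Choice of the states}

\begin{proof}[Proof (of Theorem~\ref{thm:lists}(a))]
Let $V$ be the hard measurement.
Given $U_1,\dots,U_m$, take $i$ and $y$ as in \eqref{eq:flat}, and put $\psi=y/|y|$.
Since $c_1\le|y|\le1$, inequality \eqref{eq:hardvalue} gives $F_V(\psi,\psi)\ge c_1^4/(C_1m)^2$, while $F_{U_s}(\psi,\psi)=\|U_s^\dagger\psi\|_4^4\le1/(c_1^4r)$ for every $s$.
\end{proof}

The vector $y$ depends on the aligned measurement, and a small family need not contain anything close to it.
It is enough, however, to have a vector that looks like Gaussian noise plus a multiple $\sqrt k$ of a flat vector.
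A Gaussian sample has this form with probability of order $\e^{-k}$.

\begin{proof}[Proof (of Theorem~\ref{thm:pairs}(a))]
Let $V$ be the hard measurement for $m=1$.
Put $B=2/c_1$ and $k=\frac1{16}\log N$, so that $\frac3{16}\log r\le k\le r/16$.
For $i\in[M]$ and a unit vector $\phi$, call $(i,\phi)$ \emph{admissible} if
\[
|\ip{f_i}{\phi}|^2\ge\frac{c_1^2k}{36r}.
\]
Say that it \emph{defeats} a unitary $U$ if it is admissible and $F_U(f_i,\phi)\le4(2+B)^2/r$.
Let $i$ be uniform in $[M]$ and let $g$ be an independent standard complex Gaussian vector.
We claim that, for each fixed $U$,
\begin{equation}\label{eq:defeat}
\Prob\bigl[(i,g/|g|)\text{ defeats }U\bigr]\ge\e^{-k}/8 .
\end{equation}

With probability at least $1/2$, the index $i$ admits a vector $y$ as in \eqref{eq:flat}; fix such an $i$.
Obtain $y'$ from $y$ by setting to zero the coordinates of $U^\dagger y$ of modulus greater than $B/\sqrt r$.
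Then $|y-y'|^2\le(r/B^2)\|U^\dagger y\|_4^4\le c_1^2/4$, and so
\[
|y'|\le1,\qquad|\ip{f_i}{y'}|\ge c_1/2,\qquad F_U(f_i,y')\le B^2/r .
\]
Consider the symmetric set
\[
\mathcal G=\bigl\{x\in\cS:\ |\ip{f_i}{x}|\le2,\ \ F_U(f_i,x)\le4,\ \ \tfrac34\sqrt r\le|x|\le\tfrac54\sqrt r\bigr\}.
\]
We have $\E|\ip{f_i}{g}|^2=\E F_U(f_i,g)=1$, and $|g|^2$ has mean and variance $r$.
The inequalities of Markov and Chebyshev give $\Prob[g\in\mathcal G]\ge1/4$ for large $r$.
Put $h=\sqrt k\,y'$.
A change of variables and the symmetry of $\mathcal G$ give
\[
\Prob[g\in\mathcal G+h]=\e^{-|h|^2}\,\E\bigl[\cosh(2\,\mathrm{Re}\ip gh)\,;\ g\in\mathcal G\bigr]\ge\e^{-k}/4 .
\]
The function $F_U(f_i,\cdot)^{1/2}$ is a seminorm.
Hence, for large $r$, every $g\in\mathcal G+h$ satisfies
\[
\tfrac12\sqrt r\le|g|\le\tfrac32\sqrt r,\qquad
|\ip{f_i}{g}|\ge\tfrac12c_1\sqrt k-2\ge\tfrac14c_1\sqrt k,\qquad
F_U(f_i,g)^{1/2}\le2+B .
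\]
These bounds show that $(i,g/|g|)$ defeats $U$, which proves \eqref{eq:defeat}.

By (E2), the unitary group has an $r^{-1/2}$-net in operator norm with at most $(3\sqrt r)^{2r^2}$ elements.
Draw $N$ independent copies of $(i,g/|g|)$.
The probability that some element of the net is defeated by none of them is at most
\[
(3\sqrt r)^{2r^2}\exp\bigl(-N^{15/16}/8\bigr),
\]
which is less than $1$ for $N\ge r^3$ and large $r$.
Fix a sample that defeats the whole net, and let $\cF$ consist of the pairs $(f_i,\phi)$ given by its admissible members.

By \eqref{eq:hardvalue}, $F_V\ge c\log(N)/r$ on $\cF$.
For unit vectors $\psi,\phi$, the number $F_U(\psi,\phi)^{1/2}$ is the Euclidean norm of the entrywise product of $U^\dagger\psi$ and $U^\dagger\phi$, so it is $2$-Lipschitz in $U$.
Thus, for every unitary $U$, some pair in $\cF$ has $F_U^{1/2}\le(2(2+B)+2)/\sqrt r$.
\end{proof}

\subsection{Dilation}

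The next lemma takes the place of the interpolation bound \cite[Proposition 2]{SC}.
It requires spare dimensions, but its output does not depend on the states.

\begin{lemma}\label{lem:dilation}
Let $T$ be an $r\times q$ matrix with columns $t_j$.
\begin{itemize}
\item[(a)] If $q\le r/2$, there are three unitaries with $F_T\le\frac13\op T^4(F_{U_1}+F_{U_2}+F_{U_3})$.
\item[(b)] If $q\le r/4$ and $\op T\le1/2$, there is a random unitary with columns $u_j$ such that, for all $\psi\in\cS$, $J\subseteq[q]$ and $0<\varepsilon\le1/2$,
\[
\Prob\bigl[\,|\ip{u_j}{\psi}|<\varepsilon|\ip{t_j}{\psi}|\text{ for all }j\in J\,\bigr]\le(8\varepsilon^2)^{|J|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we may assume $\op T=1$.
Choose a subspace $\mathcal T$ of dimension $h=r-q$ orthogonal to the range of $T$, and put $R=(\id-T^\dagger T)^{1/2}$.
For any isometry $Y:\C^q\to\mathcal T$, the matrix $T+YR$ has orthonormal columns, and we complete it to a unitary.

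(a) Fix $Y$, and let $u_j(\zeta)$ be the columns of $T+\zeta YR$ for $\zeta^3=1$.
Then $t_j\otimes t_j=\frac13\sum_\zeta u_j(\zeta)\otimes u_j(\zeta)$.
Apply the convex function $x\mapsto\ip{x}{(\rho\otimes\tau)x}$ and sum over $j$.

(b) Choose $Y$ uniformly at random.
The numbers $\ip{u_j}{\psi}$, $j\le q$, are the coordinates of $T^\dagger\psi+RY^\dagger\psi$.
The vector $Y^\dagger\psi$ has the law of $\sigma(\theta_1,\dots,\theta_q)$, where $\theta$ is a uniform unit vector of $\C^h$ and $\sigma$ is the norm of the projection of $\psi$ onto $\mathcal T$.
The claim is trivial if $\sigma=0$ or $J$ is empty.

Let $\ell=|J|$, let $R_J$ consist of the rows of $R$ indexed by $J$, and put $S=(R_JR_J^\dagger)^{1/2}$.
Then $\frac34\id\le S^2\le\id$.
By the polar decomposition and unitary invariance, $R_JY^\dagger\psi$ has the law of $\sigma S(\theta_1,\dots,\theta_\ell)$.
Since $h\ge3q$, we have $h-1-\ell\ge h/3$.
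By (E4), the density of $S(\theta_1,\dots,\theta_\ell)$ is therefore at most
\[
(4/3)^\ell(h/\pi)^\ell\e^{-h|x|^2/3}.
\]
This is $4^\ell$ times the density of $\ell$ independent centered complex Gaussians.
If $\xi$ is such a Gaussian, of any variance $v$, and $a\in\C$, then
\[
\Prob\bigl[|a+\xi|<\varepsilon|a|\bigr]\le\frac{\varepsilon^2|a|^2}{v}\,\e^{-|a|^2/(4v)}\le2\varepsilon^2 .
\]
Multiplying these bounds over $J$ proves (b).
\end{proof}

\subsection{Randomization}

\begin{proposition}\label{prop:random}
Let $VV^\dagger=\id$, and let $d$ be a positive integer with $\frac18\log r\le d\le r/4$.
There is a random unitary $U$ such that, for all $\rho,\tau\in D(\cS)$,
\[
\Prob\Bigl[F_U(\rho,\tau)<\frac cd\,F_V(\rho,\tau)\Bigr]\le16\,\e^{-15d}.
\]
\end{proposition}

The proof uses a moment estimate, proved in Appendix~\ref{app:moments}, and a Chernoff bound of the type found in \cite{PS}.

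\begin{lemma}\label{lem:moments}
Let $A_1,\dots,A_k$ be positive semidefinite operators on $\cS$ with $\sum_bA_b\le\id$ and $\Tr[A_b]\le\Delta$, where $\Delta$ is a positive integer.
Let $L$ have $kd$ independent columns, of which $d$ have the law of $(A_b/d)^{1/2}g$ for each $b$, where $g$ is a standard complex Gaussian vector.
Let $G$ be a $\Delta\times d$ matrix of independent standard complex Gaussians.
Then, for every integer $p\ge1$,
\[
\E\op L^{2p}\le r\,d^{-p}\,\E\op G^{2p}.
\]
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Put $\delta=\e^{-128}$.
Let $X_j\in\{0,1\}$ be random variables with $\E\prod_{j\in J}X_j\le\delta^{|J|}$ for every $J$.
If $0\le\omega_j\le1/d$ and $\sum_j\omega_j=1$, then $\Prob[\sum_j\omega_jX_j\ge1/8]\le\e^{-15d}$.
\end{lemma}

\begin{proof}
Put $a_j=\e^{128d\omega_j}-1$, so that $0\le a_j\le d\omega_j/\delta$ by convexity.
Expanding the product gives
\[
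\E\exp\Bigl(128d\sum_j\omega_jX_j\Bigr)=\E\prod_j(1+a_jX_j)\le\prod_j(1+\delta a_j)\le\e^d .
\]
Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:random})]
Put $k=\lfloor r/(4d)\rfloor\ge r/(8d)$.
Distribute the columns of $V$ among $k$ groups, always adding the next one to a group with the least sum of squared norms.
Let $A_b$ be the sum of $v_iv_i^\dagger$ over group $b$.
Then $\sum_bA_b=\id$ and $\Tr[A_b]\le r/k+1\le9d$.

Let $L$ be as in Lemma~\ref{lem:moments}, with $\Delta=9d$.
Its columns are $l_1,\dots,l_q$, where $q=kd\le r/4$.
Taking $p=d$ and using (E1), we get $(\E\op L^{2d})^{1/2d}\le Cr^{1/2d}\le C\e^4$.
So the event $\mathcal E=\{\op L\le C_3\}$ has probability at least $1/2$ for a universal $C_3$.
Condition on $\mathcal E$, and let $U$ be given by Lemma~\ref{lem:dilation}(b) for $T=L/(2C_3)$.

First consider unit vectors $\psi,\phi$ with $F_V(\psi,\phi)>0$.
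If column $j$ belongs to group $b$, put $\alpha_j(\psi)=\ip{\psi}{A_b\psi}/d$, and likewise for $\phi$.
Then
\[
Z:=\sum_j\alpha_j(\psi)\alpha_j(\phi)=\frac1d\sum_b\ip{\psi}{A_b\psi}\ip{\phi}{A_b\phi}\ge\frac1dF_V(\psi,\phi).
\]
Give $j$ the weight $\omega_j=\alpha_j(\psi)\alpha_j(\phi)/Z$.
The $d$ columns of a group have equal weights, so $\omega_j\le1/d$.
Define $\varepsilon$ by $8\varepsilon^2=\delta$.
For $\chi\in\{\psi,\phi\}$ consider the sets
\[
\bigl\{j:|\ip{l_j}{\chi}|^2<\varepsilon^2\alpha_j(\chi)\bigr\}
\qquad\text{and}\qquad
\bigl\{j:|\ip{u_j}{\chi}|<\varepsilon|\ip{t_j}{\chi}|\bigr\}.
\]
Before conditioning, the $\ip{l_j}{\chi}$ are independent complex Gaussians with variances $\alpha_j(\chi)$.
Each $j$ lies in the first set with probability at most $\varepsilon^2$, so Lemma~\ref{lem:chernoff} applies to that set.
Given any $L$ in $\mathcal E$, it applies to the second set by Lemma~\ref{lem:dilation}(b).
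Conditioning on $\mathcal E$ at most doubles probabilities.
Hence, except with probability $8\e^{-15d}$, all four sets have weight less than $1/8$.
Summing over the indices outside them gives
\begin{equation}\label{eq:pure}
F_U(\psi,\phi)\ge\frac{\varepsilon^8}{(2C_3)^4}\cdot\frac Z2\ge\frac{2c}{d}F_V(\psi,\phi),
\qquad c=\frac{\varepsilon^8}{64C_3^4}.
\end{equation}

For mixed states, take spectral decompositions $\rho=\sum_a\lambda_a\psi_a\psi_a^\dagger$ and $\tau=\sum_b\mu_b\phi_b\phi_b^\dagger$.
Give $(a,b)$ the mass $\lambda_a\mu_bF_V(\psi_a,\phi_b)$, so that the total mass is $F_V(\rho,\tau)$.
By Markov's inequality, the pairs violating \eqref{eq:pure} carry more than half of the mass with probability at most $16\e^{-15d}$.
Otherwise, summing \eqref{eq:pure} over the other pairs with coefficients $\lambda_a\mu_b$ gives $F_U(\rho,\tau)\ge(c/d)F_V(\rho,\tau)$.
\end{proof}

\subsection{Partition and sparsification}

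In this section $r\ge2$.
We use two known results.

\begin{lemma}[{\cite[Corollary 1.5]{MSS}}]\label{lem:mss}
If $\sum_iw_iw_i^\dagger\le\id$ and $|w_i|^2\le1/k$ for a positive integer $k$, the vectors can be partitioned into $k$ parts, each satisfying $\op{\sum w_iw_i^\dagger}\le4/k$.
\end{lemma}

The cited statement assumes $\sum_iw_iw_i^\dagger=\id$.
One reduces to it by adding short vectors.

\begin{lemma}[{\cite[Section 4]{CNW}}]\label{lem:cnw}
If $\sum_iz_iz_i^\dagger\le\id$ and $\sum_i|z_i|^2\le k$ with $k\ge1$, there are weights $s_i\ge0$, at most $Ck$ of them nonzero, with $\op{\sum_i(s_i-1)z_iz_i^\dagger}\le1/2$.
\end{lemma}

The cited result is for real vectors and any fixed accuracy.
Viewing the $z_i$ as real vectors, it gives $|\sum_i(s_i-1)(\mathrm{Re}\ip{z_i}{y})^2|\le|y|^2/4$ for all $y$.
Adding the bounds for $y$ and $\mathrm{i}y$ gives the complex version.

We first treat frames with few vectors.

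\begin{lemma}\label{lem:short}
Let $t\ge1$, and let $W$ have $\op W\le1$ and at most $tr$ columns, all in $\cS$.
There are at most $84t$ unitaries $U_s$ and probabilities $p_s$ with $F_W\le224\sum_sp_sF_{U_s}$.
\end{lemma}

\begin{proof}
Put $j_0=\lceil\log_2t\rceil$.
For $0\le j<j_0$, class $j$ consists of the columns with $2^{-j-1}<|w_i|^2\le2^{-j}$.
Class $j_0$ consists of those with $|w_i|^2\le2^{-j_0}$.
Since $\sum_i|w_i|^2\le r$ and $t\le2^{j_0}$, class $j$ has at most $2^{j+1}r$ members.

Split class $j$ into $2^j$ parts by Lemma~\ref{lem:mss}, and cut the parts into blocks of at most $\lfloor r/2\rfloor$ columns.
As $\lfloor r/2\rfloor\ge r/3$, at most $7\cdot2^j$ blocks are needed.
Each block $T$ has $\op T^4\le16\cdot4^{-j}$.
Apply Lemma~\ref{lem:dilation}(a) to every block and add the inequalities.
The number of unitaries is at most $21\cdot2^{j_0+1}\le84t$, and their coefficients sum to at most $112\sum_j2^{-j}\le224$.
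\end{proof}

Any frame can be shortened at the price of an additive error.
The error is quadratic in $1/t$, which explains the power of $m$ in Theorem~\ref{thm:lists}(b).

\begin{lemma}\label{lem:sparsify}
There is $C_4\ge1$ such that, if $VV^\dagger=\id$ and $t\ge1$, some matrix $W$ with $\op W\le1$ and at most $C_4tr$ columns satisfies $F_V\le8F_W+t^{-2}$.
\end{lemma}

\begin{proof}
Let $I=\{i:|v_i|^2\le1/t\}$.
By \eqref{eq:frame}, at most $tr$ indices lie outside $I$; put $s_i=1$ for these.
For $i\in I$ define
\[
x_i=v_i\oplus t\,(v_i\otimes v_i)\in\cS\oplus(\cS\otimes\cS),\qquad\Sigma=\sum_{i\in I}x_ix_i^\dagger .
\]
Then $\Tr[\Sigma]\le r+t^2\sum_{i\in I}|v_i|^4\le2tr$.
Lemma~\ref{lem:cnw}, applied to $(\id+\Sigma)^{-1/2}x_i$, gives weights $(s_i)_{i\in I}$, at most $Ctr$ of them nonzero, such that
\[
\tfrac12\Sigma-\tfrac12\id\le\sum_{i\in I}s_ix_ix_i^\dagger\le\tfrac32\Sigma+\tfrac12\id .
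\]
Compress the upper bound to $\cS$ and the lower bound to $\cS\otimes\cS$, and add the indices outside $I$.
This gives
\[
\sum_is_iv_iv_i^\dagger\le2\,\id,
\qquad
\sum_i(v_iv_i^\dagger)^{\otimes2}\le2\sum_is_i(v_iv_i^\dagger)^{\otimes2}+t^{-2}\id .
\]
Let $W$ have the columns $s_i^{1/4}v_i/\sqrt2$ for $s_i\ne0$.
The first inequality and $\sqrt s\le(1+s)/2$ give $WW^\dagger\le\frac34\id$.
The trace of the second against $\rho\otimes\tau$ gives $F_V\le8F_W+t^{-2}$.
\end{proof}

To make the error multiplicative, we need a few bases that never have a very small overlap simultaneously.
The argument is of the kind used for erasure-robust frames \cite{FM,Wang}.

\begin{lemma}\label{lem:floor}
There are three unitaries with $F_{U_1}+F_{U_2}+F_{U_3}\ge c/r$.
\end{lemma}

\begin{proof}
Take three independent Haar unitaries, and let $0<\varepsilon<1/7$.
The \emph{coordinates} of a unit vector $\psi$ are the $3r$ entries of $U_1^\dagger\psi$, $U_2^\dagger\psi$ and $U_3^\dagger\psi$.
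Fix an $\varepsilon$-net of the unit sphere as in (E2).

Suppose some $\psi$ has at least $1.4r$ coordinates of modulus at most $\varepsilon/\sqrt r$.
Moving $\psi$ to a nearest point of the net changes at most $r/12$ coordinates by more than $6\varepsilon/\sqrt r$.
That point thus has at least $1.3r$ coordinates of modulus at most $7\varepsilon/\sqrt r$.
For a fixed unit vector, $j$ given coordinates in one basis are this small with probability at most $(7\varepsilon)^{2j}$.
This follows from (E4) if $j<r$, and the probability is zero if $j=r$.
Hence such a $\psi$ exists with probability at most $(3/\varepsilon)^{2r}2^{3r}(7\varepsilon)^{2.6r}$, which is less than $1$ for a small universal $\varepsilon$.

Fix unitaries for which no such $\psi$ exists.
For any two unit vectors, at least $0.2r$ coordinates then exceed $\varepsilon/\sqrt r$ in modulus for both.
This proves the claim for pure states with $c=\varepsilon^4/5$, and bilinearity extends it to all states.
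\end{proof}

\subsection{Combining the steps}\label{sec:combine}

Let $V$ be the frame of $\cP$, as in \eqref{eq:frame}.

\begin{proof}[Proof (of Theorem~\ref{thm:pairs}(b))]
Put $d=\min\{\lceil\log N\rceil,\lfloor r/4\rfloor\}$.
Since $r\le N\le\e^r$ and $r\ge4$, we have $\log r\le\log N\le8d$.
By Proposition~\ref{prop:random}, the inequality $F_U\ge(c/d)F_V$ fails for some pair in $\cF$ with probability at most $16N\e^{-15d}\le16\e^{-7d}<1$.
So one unitary satisfies it for all pairs in $\cF$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lists}(b))]
If $n\le mr/84$, apply Lemma~\ref{lem:short} to $V$ with $t=n/r$.
In general, let $U_1',U_2',U_3'$ be given by Lemma~\ref{lem:floor}.
If $3\le m<168C_4$, the bound $F_V\le1\le Cr\sum_{s\le3}F_{U_s'}$ suffices.
Otherwise put $t=m/(168C_4)\ge1$.
Lemmas~\ref{lem:short} and~\ref{lem:sparsify} give at most $84C_4t=m/2\le m-3$ unitaries $U_s$ with
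\[
F_V\le1792\sum_sp_sF_{U_s}+t^{-2}\le1792\sum_sp_sF_{U_s}+\frac{Cr}{m^2}\sum_{s=1}^3F_{U_s'} .
\]
Normalizing the coefficients, and repeating unitaries to reach $m$, completes the proof.
\end{proof}

\section{Remaining cases}

Theorem~\ref{thm:lists}(b) cannot hold for $m=1$.
Indeed, for $r\ge2$ and $n\ge3r$, the three bases of Lemma~\ref{lem:floor}, divided by $\sqrt3$, form a frame with positive overlap on every pair.
An aligned PM has overlap zero on two of its own basis vectors, and so $K_{n,r}(\infty,1)=\infty$.

We have not determined the order of $K_{n,r}(\infty,2)$, nor that of $K_{n,r}(N,m)$ for general finite $N$ and $m\ge2$, nor that of $K_{n,r}(N,1)$ throughout the ranges $N<r^3$ and $N>\e^r$.
For $N<r^3$ and large $r$, monotonicity gives the upper bound $O(\log r)$.
Our lower bound needs more pairs than the unitary group has parameters, which leads to the following question.

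\begin{question}
Is $K_{n,r}(r^2,1)$ bounded by a universal constant?
\end{question}

\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

The moments of $LL^\dagger$ expand into products of traces of words in the $A_b$.
We bound a single operator product, then merge several traces into one product, and finally sum the expansion.

\subsection{Products with repeated letters}

Let $X$ be a finite set of letters.
A \emph{labeling} is a map $\beta:X\to[k]$.
The following estimate is of the type used for pairings in \cite{Buchholz}.

\begin{lemma}\label{lem:product}
Let $x_1,\dots,x_\ell$ be a sequence in which each letter occurs at least twice.
For $t\in[\ell]$ and $b\in[k]$, let $T_t(b):\mathcal K_t\to\mathcal K_{t-1}$ be a contraction between Hilbert spaces.
Suppose that $\sum_bT_t(b)T_t(b)^\dagger\le\id$ when $t$ is the first position of a letter, and that $\sum_bT_t(b)^\dagger T_t(b)\le\id$ when it is the last.
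Then
\[
\Bigl\|\sum_\beta T_1(\beta(x_1))\cdots T_\ell(\beta(x_\ell))\Bigr\|_{\mathrm{op}}\le1 .
\]
\end{lemma}

\begin{proof}
Attach a register $\C^k$ to each letter.
Put $\widehat T_t=\sum_bT_t(b)\otimes E_t(b)$, where $E_t(b)$ acts only on the register of $x_t$.
It equals $|1\rangle\langle b|$ at the first position of $x_t$, $|b\rangle\langle1|$ at the last, and $|b\rangle\langle b|$ otherwise.
The assumptions make every $\widehat T_t$ a contraction.
In $\widehat T_1\cdots\widehat T_\ell$, a term vanishes unless all positions of each letter carry the same label.
This product is therefore the required sum, tensored with $|1\rangle\langle1|$ on every register.
\end{proof}

\subsection{Products of traces}

For a word $w$ in the letters $X$, let $w(\beta)$ be the operator product obtained by replacing each letter $x$ with $A_{\beta(x)}$.

\begin{lemma}\label{lem:traces}
Let $w_1,\dots,w_h$ be nonempty words that together use every letter.
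Suppose each word after the first shares a letter with an earlier one.
Under the assumptions of Lemma~\ref{lem:moments},
\[
\Bigl|\sum_\beta\prod_{a=1}^h\Tr[w_a(\beta)]\Bigr|\le r\Delta^{h-1}.
\]
\end{lemma}

\begin{proof}
Call $T_t$ a \emph{root factor} if $T_t(b)$ is $A_b^{1/2}$, possibly tensored with identities.
A root factor satisfies both sum conditions of Lemma~\ref{lem:product}.
We construct by induction on $h$ an identity
\begin{equation}\label{eq:merge}
\prod_{a=1}^h\Tr[w_a(\beta)]=\Delta^{h-1}\,\Tr\bigl[T_1(\beta(x_1))\cdots T_\ell(\beta(x_\ell))\bigr],
\end{equation}
with $\mathcal K_0=\mathcal K_\ell=\cS$.
All factors will be contractions, and the first and last factors of each letter will be root factors at different positions.
For $h=1$, write each $A_b$ as $A_b^{1/2}A_b^{1/2}$.

To add a word, rotate it cyclically into the form $xw$, where the letter $x$ has already appeared and $w$ may be empty.
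Let $\xi_b\in\cS\otimes\cS$ be a purification of $A_b/\Delta$.
Thus $|\xi_b|\le1$ and $\Tr[A_bY]=\Delta\,\xi_b^\dagger(Y\otimes\id)\xi_b$ for every $Y$.
Let $t$ be the first position of $x$.
Between $T_t$ and $T_{t+1}$ insert
\[
\bigl(\id_{\mathcal K_t}\otimes\xi_{\beta(x)}^\dagger\bigr)\,
\bigl(\id_{\mathcal K_t}\otimes w(\beta)\otimes\id\bigr)\,
\bigl(\id_{\mathcal K_t}\otimes\xi_{\beta(x)}\bigr)
=\Delta^{-1}\Tr\bigl[A_{\beta(x)}w(\beta)\bigr]\,\id_{\mathcal K_t},
\]
and write each letter of $w$ as two root factors.
The two factors containing $\xi$ are contractions, and they lie strictly between two root factors of $x$.
All other new factors are root factors.
This proves \eqref{eq:merge}.
Now sum over $\beta$, apply Lemma~\ref{lem:product}, and bound the trace on $\cS$ by $r$ times the operator norm.
\end{proof}

\subsection{Estimating the moments}

Let $\gamma$ be the cycle $t\mapsto t+1$ on $[p]$, and let $\#\pi$ be the number of cycles of a permutation $\pi$.
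Write $b(j)$ for the group of column $l_j$, and expand
\[
\Tr[(LL^\dagger)^p]=\sum_{j_1,\dots,j_p}\Tr\bigl[l_{j_1}l_{j_1}^\dagger\cdots l_{j_p}l_{j_p}^\dagger\bigr].
\]
By Wick's formula for complex Gaussians, the expectation is a sum over $\pi\in S_p$ in which $l_{j_t}$ is paired with $l_{j_{\pi(t)}}^\dagger$.
A pair vanishes unless $j_t=j_{\pi(t)}$, and it then contributes $A_{b(j_t)}/d$.
The vector following $l_{j_{\pi(t)}}^\dagger$ has position $\gamma\pi(t)$, so these operators form one trace for each cycle of $\gamma\pi$.
Take the cycles of $\pi$ as letters, and let $x_t$ be the cycle containing $t$.
Since each group has $d$ columns,
\begin{equation}\label{eq:wick}
\E\,\Tr[(LL^\dagger)^p]=d^{-p}\sum_{\pi\in S_p}d^{\#\pi}\sum_\beta\ \prod_{(t_1\cdots t_a)\text{ cycle of }\gamma\pi}\Tr\bigl[A_{\beta(x_{t_1})}\cdots A_{\beta(x_{t_a})}\bigr].
\end{equation}
The group generated by $\pi$ and $\gamma\pi$ contains $\gamma$, and so it is transitive.
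The words in \eqref{eq:wick} can therefore be ordered as in Lemma~\ref{lem:traces}, and the sum over $\beta$ has modulus at most $r\Delta^{\#(\gamma\pi)-1}$.
The same expansion for $G$ gives $\E\,\Tr[(GG^\dagger)^p]=\sum_\pi d^{\#\pi}\Delta^{\#(\gamma\pi)}$.
Consequently
\[
\E\op L^{2p}\le\E\,\Tr[(LL^\dagger)^p]\le\frac{r}{\Delta d^p}\,\E\,\Tr[(GG^\dagger)^p]\le r\,d^{-p}\,\E\op G^{2p},
\]
which proves Lemma~\ref{lem:moments}. \qed

\end{document}
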